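\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,a4wide}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Po}{\mathsf{P}}
\newcommand{\Ga}{\mathsf{G}}
\newcommand{\step}[1]{\medskip\noindent\underline{#1}\par\nobreak\noindent\ignorespaces}

\title{Detection of variance changes in time-rescaled renewal processes with an arbitrary bounded rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Changes in the variability of a point process, such as a neuronal spike train, are easily confused with changes in its rate. The two are usually separated by assuming that the rate is smooth or stays constant over several life times. We drop this assumption. We consider a renewal process that is rescaled in time by an unknown rate, which need only be measurable, independent of the renewal process and confined between known bounds $0<a<b$.

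We prove that the life time distribution can be estimated consistently from one realization, uniformly over all such rates, if its fourth moment has a known bound and its distribution function lies between two powers of $x$ near zero. On compact classes of such distributions, a multiple filter algorithm finds all changes above a fixed size, including variance changes, in sections of order $\log n$ out of $n$ life times, and it locates each change with an error of order one. For Gamma life times whose coefficient of variation lies in a fixed interval $[1,v]$, we determine the price of the unknown rate up to a constant factor in the exponent: for $b/a\ge2$, estimating the variance with a small error $\delta$ takes $\delta^{-\Theta(\sqrt{b/a})}$ life times.
\end{abstract}

\section{Introduction}
\paragraph{Motivation}
A spike train can become more variable for two reasons. Its rate may fluctuate, or the mechanism that produces the events may become less regular. Telling these apart is a basic task in the analysis of neuronal data \citep{nawrot,agha}, and the same task arises for the failure times of repairable systems \citep{lindqvist}. \citet{albert} treated it as a change point problem. Building on the multiple filter test of \citet{messer2014}, they first estimate the rate change points and then compare the life time variances in adjacent windows. Their limit theorem covers finitely many well separated rate change points, which must be estimated with an error that is negligible compared with a single life time. Their simulations show what happens otherwise: a neglected rate change is reported as a variance change.

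Related work treats joint changes in mean and variance \citep{messer2022}, moving sums for renewal processes \citep{kirch}, variance changes under a trend \citep{leung} and variance estimation under frequent mean shifts \citep{hao}. In neuroscience, irregularity is measured from neighboring life times \citep{holt}, from groups of life times that share a rate \citep{miura}, or from counts in bins over which the rate varies little \citep{agha}. All these approaches restrict how fast or how often the mean may change. For the firing rate of a neuron, such a restriction is hard to verify. We ask whether it is needed at all.

\paragraph{Rate and variance without a separation of time scales}
We use the standard model in which a renewal process with life time distribution $F$ of mean one is run at a rate $\lambda(t)$ \citep{berman,lindqvist}. The variance $\sigma^2$ of $F$ is the squared coefficient of variation. At a constant rate, constancy of $\sigma^2$ is the null hypothesis of \citet{albert}. At a varying rate the two hypotheses differ, because here a rate change rescales the life times, whereas their null hypothesis keeps the unscaled variance fixed. About the rate we assume only that $a\le\lambda\le b$ and that it does not depend on the renewal process. It may change any number of times within every life time.

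There are good reasons to expect this model to be unidentifiable. In regression with an arbitrary bounded mean, additional noise cannot be told from an erratic mean. \citet{amarasingham} discuss similar ambiguities for spike trains. \citet{kingman} showed that a Poisson process whose rate is switched on and off can be exactly a non-Poisson renewal process \citep[see also][]{du}. His theorem also contains a positive message, since in all such examples the rate vanishes at times. This is the closest earlier result known to us. It compares a modulated Poisson process with an unmodulated renewal process, while we have to compare two modulated processes with unknown life time distributions.

\paragraph{Variance changes under an arbitrary rate -- outline}
In section \ref{sec_est} we show that rate and life time distribution cannot imitate each other if $F(x)$ lies between two powers of $x$ near zero (Theorem \ref{thm_ident}). Under a fourth moment bound, this gives an estimator of $F$ whose error probability decays exponentially, uniformly over all rates and over compact classes of such $F$ (Theorem \ref{thm_est}). Section \ref{sec_cp} uses it to detect and locate changes of a fixed size with the same orders of accuracy as for a known rate (Theorem \ref{thm_cp}).

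The rate does have a price when the differences are small. Section \ref{sec_gamma} determines it for Gamma life times with shape in $[\kappa_-,1]$ and $b/a\ge2$. Accuracy $\delta$ takes between $\delta^{-c\sqrt{b/a}}$ and $\delta^{-C\sqrt{b/a}}$ life times, instead of the usual order $\delta^{-2}$ (Theorem \ref{thm_gamma} and Corollary \ref{cor_gamma}). The upper bound is attained by an explicit estimator, and it extends to larger shapes with a larger exponent. The lower bound holds for all procedures.

\section{Estimating the life time distribution under an arbitrary rate}\label{sec_est}
Throughout we fix $0<a<b<\infty$ and write $R:=b/a$. We identify a distribution with its distribution function.

\begin{definition}(Time-rescaled renewal process)\label{def_model}
A rate is a measurable function $\lambda:[0,\infty)\to[a,b]$. Let $\Lambda(t):=\int_0^t\lambda$, and let $X_1,X_2,\ldots$ be i.i.d.\ with a distribution $F$ on $[0,\infty)$ of mean one. The process $\Phi(F,\lambda)$ has events $S_i:=\Lambda^{-1}(X_1+\dots+X_i)$ and life times $\xi_i:=S_i-S_{i-1}$, where $S_0:=0$.
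\end{definition}

Our upper bounds are uniform in $\lambda$. By conditioning, they also hold for every random rate that is independent of $(X_i)$.

\begin{definition}(Finite order)\label{def_order}
A distribution $F$ on $[0,\infty)$ has finite order if there are $0<\beta_1\le\beta_2<\infty$ with $x^{\beta_2}\le F(x)\le x^{\beta_1}$ for all sufficiently small $x>0$.
\end{definition}

Gamma, Weibull, log-logistic and phase-type distributions without an atom at zero have finite order, and so do their finite mixtures. No density is required.

\subsection{Identifiability}
Long realizations lead to the following stationary version of the model, in which $\tau$ plays the role of $\Lambda^{-1}$. A \emph{stationary clock} is a random function $\tau:\mathbb R\to\mathbb R$ with $\tau(0)=0$ and stationary increments, whose difference quotients lie between two positive constants. The derivative $\tau'(0)$ exists a.s.\ by Lebesgue's and Fubini's theorems. Let $(U_k)_{k\ge0}$ be an independent random walk with $U_0=0$ and step distribution $F$. We write $P_{F,\tau}$ for the law of the sequence $\xi_k=\tau(U_k)-\tau(U_{k-1})$, $k\ge1$.

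\begin{theorem}\label{thm_ident}
Let $F$ have finite order, let $\tilde F$ be any distribution on $[0,\infty)$, and let $\tau,\tilde\tau$ be stationary clocks. If $P_{F,\tau}=P_{\tilde F,\tilde\tau}$, then $\tilde F$ equals $F$ up to a scale factor. If both have mean one, then $\tilde F=F$, and $\tau'(0)$ and $\tilde\tau'(0)$ have the same distribution.
\end{theorem}

The proof is in Appendix \ref{app_ident}. It combines two kinds of rare events. A cluster of very short life times reveals the current speed of the clock. Long runs of life times reveal the Laplace transform of $F$, but at an unknown argument. This argument turns out to be a multiple of the mean speed at the start of such a run, so the two pieces of information determine $F$. Behavior near zero is also a source of identification in mixed hazard models \citep{ridder}.

\subsection{A uniformly consistent estimator}
Fix $M>1$. Let $\mathscr F$ be the set of distributions on $[0,\infty)$ with mean one and fourth moment at most $M$, and let $d$ be the quadratic Wasserstein distance. Then $(\mathscr F,d)$ is compact, $d$ metrizes weak convergence on $\mathscr F$, and the standard deviations satisfy
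\begin{equation}\label{eq_sd}
|\sigma(F)-\sigma(\tilde F)|\le d(F,\tilde F).
\end{equation}
Let $\mathscr I$ be the set of laws of stationary clocks with difference quotients in $[1/b,1/a]$. We write $P_{F,\nu}$ for $P_{F,\tau}$ if $\tau$ has law $\nu$. Choose continuous functions $\psi_j:[0,\infty)^j\to[0,1]$, $j\ge1$, whose expectations determine a law on $[0,\infty)^{\mathbb N}$, and put
\[
\bar\psi_{j}:=\frac1n\sum_{i=0}^{n-j}\psi_j(\xi_{i+1},\ldots,\xi_{i+j}).
\]
The estimator $\hat F_n$ is the first component of a measurable minimizer of
\begin{equation}\label{eq_mindist}
\sum_{j\ge1}2^{-j}\,|\bar\psi_j-P_{\tilde F,\nu}\psi_j|\qquad\text{over }(\tilde F,\nu)\in\mathscr F\times\mathscr I .
\end{equation}
It uses the constants $a$, $b$ and $M$, but no other information about $F$ or $\lambda$.

\begin{theorem}\label{thm_est}
Let $\mathscr K\subset\mathscr F$ be a compact set of distributions of finite order, and let $\delta>0$. There are $C,c>0$ such that for all $n$, all $F\in\mathscr K$ and all rates $\lambda$, the process $\Phi(F,\lambda)$ satisfies
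\[
\Prob\big(d(\hat F_n,F)>\delta\big)\le Ce^{-cn}.
\]
\end{theorem}

See Appendix \ref{app_est} for the proof. By (\ref{eq_sd}), the same bound holds for the estimated standard deviation. The rate itself need not be stationary.

\subsection{The role of the assumptions}
The theorem fails for $a=0$. A Poisson process whose rate alternates between $b$ and $0$ after exponential holding times is a renewal process with hyperexponential life times \citep{kingman}. Both life time distributions have finite order, and their variances differ.

Some condition on $F$ is needed as well. Let $F$ be supported in $[R^{-1/2},R^{1/2}]$. Then $\Phi(F,\sqrt{ab})$ is also a perfectly regular process, with $\sigma^2=0$, whose random rate equals $\sqrt{ab}/X_i$ during the $i$-th life time. No estimator is consistent in both descriptions.

Finite order is not necessary within a parametric family, however. For lognormal laws, inequality (\ref{eq_compare}) below already forces $F=\tilde F$. The proof of Theorem \ref{thm_est} therefore also applies to a compact set of nondegenerate lognormal laws, if (\ref{eq_mindist}) is minimized over that set.

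\section{Change point detection}\label{sec_cp}
We now let the life time distribution change. Windows and change points are measured in numbers of life times.

\begin{definition}(Process with change points)\label{def_cp}
Let $0=c_0<c_1<\dots<c_k<c_{k+1}=n$ be integers, where $k\ge0$. The events are constructed as in Definition \ref{def_model} from a rate $\lambda$ and independent $X_1,\ldots,X_n$, where $X_i$ has distribution $F_j$ for $c_j<i\le c_{j+1}$.
\end{definition}

Let $\hat F_{(s,t]}$ be the estimator computed from $\xi_{s+1},\ldots,\xi_t$. For a window size $h$ we use the filtered derivative process
\[
G_{h,t}:=d\big(\hat F_{(t,t+h]},\hat F_{(t-h,t]}\big),\qquad h\le t\le n-h .
\]
Given the smallest size $\delta$ of a change, the algorithm has two stages.

\emph{Detection.} Collect all $t$ with $G_{h,t}>\delta/2$, and put successive ones into the same group if they are less than $2h$ apart. Let $\hat k$ be the number of groups and $t_j$ the first point of the $j$-th group. The null hypothesis $k=0$ is rejected if $\hat k>0$.

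\emph{Localization.} Put $F^-:=\hat F_{(t_j-h,t_j]}$ and $F^+:=\hat F_{(t_j+h,t_j+2h]}$. For $t_j\le t<t_j+h$, let $r(t)$ be the largest window size $m\le h$ with
\[
d(\hat F_{(t-m,t]},F^-)>\delta/4\qquad\text{or}\qquad d(\hat F_{(t,t+m]},F^+)>\delta/4,
\]
and $r(t):=0$ if there is none. Let $\hat c_j$ minimize $r$. If $t_j+2h>n$, put $\hat c_j:=t_j$.

\begin{theorem}\label{thm_cp}
Let $\mathscr K$ and $\delta$ be as in Theorem \ref{thm_est}. There are $C,c>0$ with the following property. Suppose that all $F_j$ lie in $\mathscr K$, that $d(F_{j-1},F_j)\ge\delta$ for $1\le j\le k$, and that every section contains at least $4h$ life times. Then for every rate there is an event $\mathcal E$ with $\Prob(\mathcal E)\ge1-Cne^{-ch}$ on which $\hat k=k$ and $\max_j|\hat c_j-c_j|<h$. Moreover,
\[
\Prob\big(\mathcal E\cap\{|\hat c_j-c_j|>u\}\big)\le Ce^{-cu}\qquad\text{for all }1\le j\le k\text{ and }u\ge0 .
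\]
\end{theorem}

The proof is given in Appendix \ref{app_cp}. By (\ref{eq_sd}), every change of size $\delta$ in the standard deviation qualifies. One may take $h$ to be a large multiple of $\log n$. Sections of order $\log n$ and localization errors of order one are also the optimal orders for changes of fixed size in independent data without a nuisance parameter \citep[cf.][]{verzelen}. At no point is the rate estimated.

\section{The price of the unknown rate for Gamma life times}\label{sec_gamma}
The constants in Theorems \ref{thm_est} and \ref{thm_cp} come from compactness and say nothing about small $\delta$. We now quantify this dependence for the Gamma distribution $F_\kappa$ with shape $\kappa\in[\kappa_-,\kappa_+]$ and mean one, where $0<\kappa_-<\kappa_+$. Its variance is $1/\kappa$, and $\kappa=1$ gives the Poisson process.

Put $D:=2R\kappa_+/\kappa_-$, $\eta:=D^{-\kappa_+}$, $L:=\lceil2\eta^{-1/2}\log(1/\delta)\rceil$ and $r:=2L+1$. With the Chebyshev polynomial $T_L$, define coefficients $q_k$ by
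\[
q(z):=T_L\Big(\frac{1+\eta-2z}{1-\eta}\Big),\qquad z\,\big(q(z)^2-2\big)=\sum_{k=1}^rq_kz^k .
\]
Let $s:=L/(2b\kappa_+)$ and $I_{ik}:=1\{s<S_{i+k}-S_i\le2s\}$. For a trial shape $\omega\in[\kappa_-,\kappa_+]$ put
\begin{equation}\label{eq_W}
W_i(\omega):=\sum_{k=1}^rq_k\,\Gamma(\omega k)\,L^{-\omega k}I_{ik},\qquad
\hat\kappa_n:=\sup\Big\{\omega:\sum_{i=0}^{n-r}W_i(\omega)\le0\Big\},
\end{equation}
with $\sup\emptyset:=\kappa_-$. The weights are chosen such that, whatever the rate, $W_i(\omega)$ has a negative mean for $\omega=\kappa$ and a positive mean for $\omega\ge\kappa+\delta$.

\begin{theorem}\label{thm_gamma}
Let $R\ge2$.
\begin{itemize}
\item[(a)] There is a constant $C$, depending only on $\kappa_\pm$, such that with $A:=CR^{\kappa_+/2}$ and for all $\delta\le\delta_0(R,\kappa_\pm)$,
\[
\Prob(|\hat\kappa_n-\kappa|>\delta)\le\delta^{-1}\exp(-n\delta^{A})
\]
for all $n$, all $\kappa\in[\kappa_-,\kappa_+]$ and all rates.
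\item[(b)] There is an absolute constant $c>0$ such that, if $\delta\to0$ and $n\le\delta^{-c\sqrt R}$, then
\[
\inf_\varphi\Big(\sup_\lambda\E_{F_1,\lambda}\,\varphi+\sup_\lambda\E_{F_{1-\delta},\lambda}(1-\varphi)\Big)\longrightarrow1 .
\]
The infimum runs over all tests $\varphi$ based on $\xi_1,\ldots,\xi_n$.
\end{itemize}
\end{theorem}

The two parts are proved in Appendices \ref{app_upper} and \ref{app_lower}. For $\kappa_+=1$ their exponents have the same order.

\begin{corollary}\label{cor_gamma}
Let $\kappa_-<\kappa_+=1$ and $R\ge2$. Let $n^*(\delta)$ be the smallest number of life times from which $\sigma^2$ can be estimated within $\delta$ with probability at least $2/3$, for all $\kappa\in[\kappa_-,1]$ and all rates. There are $c,C>0$, not depending on $R$, such that for all $\delta\le\delta_0(R,\kappa_-)$,
\[
\delta^{-c\sqrt{b/a}}\le n^*(\delta)\le\delta^{-C\sqrt{b/a}} .
\]
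\end{corollary}

\noindent\textit{Proof:} Apply (a) with $\kappa_-^2\delta$ and (b) with $3\delta$ in place of $\delta$. $\Box$

\medskip
Thus the minimax error decays polynomially for every fixed $R$, but for large $R$ it decays more slowly than $n^{-1/2}$. Part (a) also applies to small changes. Run the algorithm of section \ref{sec_cp} with $\hat\kappa$, tuned to accuracy $\delta/8$, and with the distance $|\kappa-\kappa'|$. Suppose that $\delta$ is small, that all changes in the shape have size at least $\delta$, and that all sections have length at least $4h$, where $h\ge\delta^{-2A-1}\log n$. Then the proof of Theorem \ref{thm_cp} shows that $\hat k=k$ and $\max_j|\hat c_j-c_j|<h$ with probability at least $1-1/n$.

Chebyshev polynomials and the dual moment matching argument are established tools for nonsmooth functionals \citep{lepski,wu}. The difficulty in (b) is that a single realization does not split into independent parts. Matching moments locally gives a signed measure on rates whose total variation may grow exponentially with time. We turn it into two probability measures by stacking the local corrections into a random heap of pieces in the sense of \citet{viennot}.

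\section{Summary and Discussion}
Variance changes in a time-rescaled renewal process can be separated from rate changes without any assumption on the number, spacing or smoothness of the latter. For compact classes of life time distributions of finite order with bounded fourth moments, known positive bounds on the rate suffice, and changes of a fixed size are found with the usual orders of accuracy. For small differences within the Gamma family with shape at most one, the range of the rate enters the exponent of the sample size through $\sqrt{b/a}$.

These are statements about what the data can reveal. The estimator (\ref{eq_mindist}) requires an infinite-dimensional minimization, and the estimator (\ref{eq_W}) needs very long recordings if $R$ is large. We have not evaluated either in simulations. Theorem \ref{thm_gamma}(b) shows that for a wide range of the rate, such sample sizes can only be avoided by further assumptions.

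Two questions remain open. We do not know whether Theorem \ref{thm_ident} extends to distributions with a density that is flat at zero, such as the inverse Gaussian, or to those with an absolute refractory period. We also do not know whether the exponent $R^{\kappa_+/2}$ is of the right order for $\kappa_+\ne1$.

\appendix
\section{Proofs of Theorems}
The constants $C,c$ may change from line to line. We write $\mathcal L_F$ for the Laplace transform of $F$ and $\|\cdot\|$ for the total variation norm. Three technical lemmas are collected in section \ref{app_lemmas}.

\subsection{Proof of Theorem \ref{thm_ident}}\label{app_ident}
Let the difference quotients of both clocks lie in $[\alpha,\beta]$, and put $Y:=\tau'(0)$. Objects in the second model carry a tilde. We have $F(t/\beta)\le\Prob(\xi_1\le t)\le F(t/\alpha)$, and likewise for $\tilde F$. Hence
\begin{equation}\label{eq_compare}
F(\alpha x/\beta)\le\tilde F(x)\le F(\beta x/\alpha).
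\end{equation}
In particular, both distributions have no atom at zero and have arbitrarily small positive support points.

\step{Step 1: short life times reveal the speed of the clock}
Take $\varepsilon_n\to0$ from Lemma \ref{lem_polya}, and define measures on $[0,\infty)$ by $\phi_n([0,y]):=F(\varepsilon_ny)/F(\varepsilon_n)$ and $\tilde\phi_n([0,y]):=\tilde F(\varepsilon_ny)/F(\varepsilon_n)$. By the lemma and (\ref{eq_compare}), they converge vaguely along a subsequence to locally finite measures $\phi$ and $\tilde\phi$, where $\phi(\{0\})=0$ and $\phi([0,1])\ge1$.

For $g\in C_c([0,\infty))$ let $\Psi_g(y):=\int g(yx)\,\phi(dx)$. For $g_1,\ldots,g_j\in C_c([0,\infty))$, bounded continuous $f$ and $k\ge0$ we claim that
\begin{equation}\label{eq_cluster}
F(\varepsilon_n)^{-j}\,\E\Big[\prod_{i=1}^jg_i(\xi_i/\varepsilon_n)\,f(\xi_{j+1}+\dots+\xi_{j+k})\Big]\longrightarrow\E\Big[\prod_{i=1}^j\Psi_{g_i}(Y)\,f(\tau(U_k))\Big].
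\end{equation}
With $u_i:=x_1+\dots+x_i$, the left side equals
\[
\E\int\prod_{i=1}^jg_i\Big(\frac{\tau(\varepsilon_nu_i)-\tau(\varepsilon_nu_{i-1})}{\varepsilon_n}\Big)f\big(\tau(\varepsilon_nu_j+U_k)-\tau(\varepsilon_nu_j)\big)\,\phi_n^{\otimes j}(dx).
\]
The integrand is bounded and supported in a fixed compact set. Almost surely, it converges uniformly in $x$ to $\prod_ig_i(Yx_i)f(\tau(U_k))$. This proves (\ref{eq_cluster}), and the same argument applies to the second model.

Let $\Psi:=(\Psi_g)_g$, where $g$ runs through a countable family that determines locally finite measures. The left side of (\ref{eq_cluster}) is the same in both models, and each $\Psi_g(Y)$ is bounded. Therefore $(\Psi(Y),\tau(U_k))$ and $(\tilde\Psi(\tilde Y),\tilde\tau(\tilde U_k))$ have the same law.

The vector $\Psi(y)$ encodes the image of $\phi$ under $x\mapsto yx$. The map $\Psi$ is continuous. It is also injective, since invariance of $\phi$ under a nontrivial dilation would give $\phi([0,1])=\phi(\{0\})$. The compact sets $\Psi([\alpha,\beta])$ and $\tilde\Psi([\alpha,\beta])$ carry a common law, so $\Psi(y_0)=\tilde\Psi(\tilde y_0)$ for some $y_0,\tilde y_0$. This implies $\tilde\Psi(y)=\Psi(\zeta y)$ for all $y$, where $\zeta:=y_0/\tilde y_0$. We replace $\tilde\tau$ by $\tilde\tau(\zeta\,\cdot)$ and $\tilde U_k$ by $\tilde U_k/\zeta$, and enlarge $[\alpha,\beta]$ if necessary. This leaves the life times unchanged and gives
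\begin{equation}\label{eq_marks}
(Y,\tau(U_k))\stackrel{d}{=}(\tilde Y,\tilde\tau(\tilde U_k))\qquad\text{for all }k\ge0 .
\end{equation}
It remains to show that (\ref{eq_marks}) implies $F=\tilde F$.

\step{Step 2: long runs reveal the Laplace transform}
Fix $p>0$ and let $m(x):=\E e^{-p\tau(x)}$ for $x\ge0$. Since $\tau(x+s)$ is distributed as $\tau(x)-\tau(-s)$, we have $m'(x)=-p\,\E[Ye^{-p\tau(x)}]$. Thus
\begin{equation}\label{eq_m}
p\alpha\,m\le-m'\le p\beta\,m,\qquad|m'(x+s)-m'(x)|\le(p\beta)^2s\,m(x)\quad(s\ge0).
\end{equation}
By (\ref{eq_marks}), the numbers $A_k:=\E\,m(U_k)$ and $B_k:=-\E\,m'(U_k)$ are the same in both models. So is
\[
\varrho=\varrho(p):=\limsup_kA_k^{1/k}\in[\mathcal L_F(p\beta),\mathcal L_F(p\alpha)].
\]
We use a device of \citet{patterson}. Starting from $v_0=1$ and $k_0=0$, put $v_{k+1}:=e^{1/j}v_k$ for $k_{j-1}\le k<k_j$, where $k_j$ is the first index after $k_{j-1}$ with $v_{k_j}A_{k_j}\varrho^{-k_j}\ge1$. Such an index exists by the definition of $\varrho$. Then $v_{k+1}/v_k\to1$. With $w_k:=v_k(z/\varrho)^k$, the sum $Z:=\sum_kw_kA_k$ is finite for $z\in(0,1)$ and tends to infinity as $z\uparrow1$. Define
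\[
u_z(x):=Z^{-1}\sum_{k\ge0}w_k\,\E\,m(x+U_k).
\]
Then $u_z(0)=1$, and $u_z$ satisfies (\ref{eq_m}) in place of $m$. As $m$ is decreasing,
\[
\Big|\int u_z(x+y)F(dy)-\varrho u_z(x)\Big|\le\frac1Z\Big(\varrho+\sum_{k\ge1}\Big|\frac{w_{k-1}}{w_k}-\varrho\Big|w_kA_k\Big)\longrightarrow0\qquad(z\uparrow1).
\]
So every locally uniform limit point of $(u_z)$ lies in the set $\mathscr C$ of all functions $u$ on $[0,\infty)$ with
\[
u(0)=1,\qquad e^{-p\beta s}u(x)\le u(x+s)\le e^{-p\alpha s}u(x),\qquad\int u(x+y)F(dy)=\varrho u(x)
\]
for all $x,s\ge0$. This set is compact and convex. We show that it has one element, which is a simple case of the theorem of \citet{laurao}.

For $u\in\mathscr C$, the functions $u^y:=u(y+\cdot)/u(y)$ lie in $\mathscr C$, and $u$ is their mixture under the probability measure $\varrho^{-1}u(y)F(dy)$. If $u$ is extreme, then $u^y=u$ on the support of $F$. The set of $y$ with $u^y=u$ is a closed semigroup with arbitrarily small positive elements, so it is $[0,\infty)$. Hence $u(x)=e^{-\gamma x}$, where $\gamma\in[p\alpha,p\beta]$ is the unique solution of $\mathcal L_F(\gamma)=\varrho$. By the Krein--Milman theorem, $\mathscr C$ contains nothing else.

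Thus $u_z(x)\to e^{-\gamma x}$. The derivatives converge too, because they are uniformly Lipschitz. At $x=0$ this gives
\[
\gamma=\gamma(p)=\lim_{z\uparrow1}\frac{\sum_kw_kB_k}{\sum_kw_kA_k}.
\]
The right side is the same in both models, so $\mathcal L_F(\gamma(p))=\varrho(p)=\mathcal L_{\tilde F}(\gamma(p))$. The function $\log\varrho$ is finite and convex on $(0,\infty)$, hence continuous. Therefore $\gamma=\mathcal L_F^{-1}\circ\varrho$ is continuous and takes every positive value. It follows that $F=\tilde F$.

If both original distributions have mean one, then $\zeta=1$, and (\ref{eq_marks}) gives the last assertion. $\Box$

\subsection{Proof of Theorem \ref{thm_est}}\label{app_est}
Let $\mathscr T$ be the set of functions $\tau$ with $\tau(0)=0$ and difference quotients in $[1/b,1/a]$. It is compact under locally uniform convergence, and the shift $\theta_x\tau:=\tau(x+\cdot)-\tau(x)$ is jointly continuous. The set $\mathscr I$ of shift invariant laws on $\mathscr T$ is compact and convex, and $P_{F,\nu}$ is weakly continuous in $(F,\nu)$. For every rate, $\Lambda^{-1}$ extends to an element of $\mathscr T$.

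\step{Step 1: averages under an arbitrary rate}
Let $\psi$ be a continuous function of $r$ life times with $|\psi|\le1$. Put $\psi^*(F):=\max_{\nu\in\mathscr I}P_{F,\nu}\psi$, and let $\epsilon>0$. We show that, uniformly in $F\in\mathscr K$ and $\tau\in\mathscr T$,
\begin{equation}\label{eq_conc}
\Prob\Big(\frac1n\sum_{i=0}^{n-r}\psi(\xi_{i+1},\ldots,\xi_{i+r})>\psi^*(F)+\epsilon\Big)\le Ce^{-cn}.
\end{equation}
Let $e_F(\tau)$ be the expectation of $\psi(\xi_1,\ldots,\xi_r)$ for the deterministic clock $\tau$. It is jointly continuous in $(F,\tau)$. We claim that for all large $l$,
\begin{equation}\label{eq_block}
\frac1l\sum_{i<l}\E\,e_F(\theta_{U_i}\tau)\le\psi^*(F)+\epsilon/3\qquad\text{for all }F\in\mathscr K,\ \tau\in\mathscr T .
\end{equation}
Otherwise it fails along sequences $l_k\to\infty$, $F_k\to F\in\mathscr K$ and $\tau_k$. We may assume that the laws of $\theta_{U_i}\tau_k$, averaged over $i<l_k$, converge to some $\nu$. Then $\nu=\int\theta_x\nu\,F(dx)$. For $g\in C(\mathscr T)$, the bounded continuous function $u(x):=\int g\circ\theta_x\,d\nu$ thus solves $u(x)=\int u(x+y)F(dy)$ on $\mathbb R$. By \citet{choquet}, every support point of $F$ is a period of such a function. So $u$ is constant, and $\nu\in\mathscr I$. Now $\psi^*(F_k)\ge P_{F_k,\nu}\psi\to P_{F,\nu}\psi$, while the left side of (\ref{eq_block}) also tends to $P_{F,\nu}\psi$. This is a contradiction.

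Fix $l\ge6r/\epsilon$ satisfying (\ref{eq_block}), and cut the life times into blocks of length $l$. In each block, drop the at most $r$ terms of the sum that reach into the next block. This changes the average by at most $\epsilon/6$. Given the past, the remaining block sum has expectation at most $l(\psi^*(F)+\epsilon/2)$, and it is bounded by $l$. The Azuma--Hoeffding inequality gives (\ref{eq_conc}).

\step{Step 2: separation}
Let $\Pi_F:=\{(P_{F,\nu}\psi_j)_j:\nu\in\mathscr I\}$, and measure distances in the norm $\sum_j2^{-j}|x_j|$. By Theorem \ref{thm_ident} and compactness, there is $\epsilon>0$ such that $\Pi_F$ and $\Pi_{\tilde F}$ are at least $8\epsilon$ apart whenever $F\in\mathscr K$, $\tilde F\in\mathscr F$ and $d(F,\tilde F)\ge\delta$. So $d(\hat F_n,F)<\delta$ as soon as $(\bar\psi_j)_j$ has distance less than $4\epsilon$ from $\Pi_F$.

Choose $r$ with $2^{-r}<\epsilon$. Since $\Pi_F$ is compact and convex, the distance in the first $r$ coordinates equals
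\[
\max_{y\in[-1,1]^r}\Big(\sum_{j\le r}2^{-j}y_j\bar\psi_j-\max_{\nu\in\mathscr I}\sum_{j\le r}2^{-j}y_jP_{F,\nu}\psi_j\Big).
\]
Up to an error $\epsilon$, the outer maximum can be restricted to a fixed finite set. For each of its elements we apply (\ref{eq_conc}) to $\psi=\sum_{j\le r}2^{-j}y_j\psi_j$. The different ranges of summation contribute at most $r/n$. $\Box$

\subsection{Proof of Theorem \ref{thm_cp}}\label{app_cp}
Call a window inside a section \emph{accurate} if its estimate is within $\delta/8$ of the true distribution. Given $X_1,\ldots,X_s$, the life times in such a window $(s,s+m]$ are those of a process with rate $\lambda(S_s+\cdot)$. By Theorem \ref{thm_est}, the window is accurate with probability at least $1-Ce^{-cm}$.

Let $\mathcal E$ be the event that all windows of length $h$ inside sections are accurate. On $\mathcal E$ we have $G_{h,c_j}\ge3\delta/4$, and $G_{h,t}\le\delta/4$ if $t$ has distance at least $h$ from all change points. Hence there is exactly one group for each change point, and $c_j-h<t_j\le c_j$. In particular, $c_j$ is among the candidates for $\hat c_j$, and $|\hat c_j-c_j|<h$. Moreover, $F^-$ and $F^+$ are within $\delta/8$ of $F_{j-1}$ and $F_j$, so $d(F^-,F^+)\ge3\delta/4$.

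Suppose that $|\hat c_j-c_j|>r(c_j)$. As $r(c_j)\ge r(\hat c_j)$, the estimate from the window between $c_j$ and $\hat c_j$ is then within $\delta/4$ of both $F^-$ and $F^+$, which is impossible. So $|\hat c_j-c_j|\le r(c_j)$ on $\mathcal E$. Finally, $r(c_j)>u$ requires an inaccurate window of some length $m\in(u,h]$ that begins or ends at $c_j$. Summing $2Ce^{-cm}$ over $m>u$ completes the proof. $\Box$

\subsection{Proof of Theorem \ref{thm_gamma}(a)}\label{app_upper}
Here constants depend only on $\kappa_\pm$. We take $\delta$ so small that $L/D\ge4$ and $L^{-\kappa_-}\le\eta/2$. The polynomial $q$ satisfies $|q|\le1$ on $[\eta,1]$, and
\begin{equation}\label{eq_cheb}
q(z)\ge T_L(1+\eta)\ge\tfrac12(1+\sqrt\eta)^L\ge\frac1{2\delta}\qquad\text{for }0\le z\le\eta/2 .
\end{equation}
Let $\E_i$ denote conditional expectation given $X_1,\ldots,X_i$. Put $x_l:=\kappa(\Lambda(S_i+ls)-\Lambda(S_i))$ for $l=1,2$. Then $x_1\ge L/D$ and $x_1+L/D\le x_2\le L$, and
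\[
\E_iI_{ik}=\int_{x_1}^{x_2}\frac{x^{\kappa k-1}}{\Gamma(\kappa k)}e^{-x}dx .
\]

\step{Step 1: the sign of the conditional mean}
Let $\omega=\kappa$. For $x\in[x_1,x_2]$ we have $z:=(x/L)^\kappa\in[\eta,1]$. Hence, for small $\delta$,
\begin{equation}\label{eq_neg}
\E_iW_i(\kappa)=\int_{x_1}^{x_2}z\big(q(z)^2-2\big)e^{-x}\frac{dx}x\le-\frac\eta De^{-L}\le-e^{-2L}.
\end{equation}
Now let $\omega\ge\kappa+\delta$ and $\varrho:=\kappa/\omega$, so that $\varrho(1-\varrho)\ge c\delta$. Let $(Z_y)$ be the stable subordinator with $\E e^{-\theta Z_y}=e^{-y\theta^\varrho}$. Comparing Laplace transforms shows that
\[
\int_0^\infty\frac{y^{\omega k-1}}{\Gamma(\omega k)}\,\Prob(Z_y\in dx)\,dy=\frac{x^{\kappa k-1}}{\Gamma(\kappa k)}\,dx .
\]
With $z:=(y/L)^\omega$ we obtain
\begin{equation}\label{eq_sub}
\E_iW_i(\omega)=\int_0^\infty z\,q(z)^2\,\E[e^{-Z_y};x_1<Z_y\le x_2]\frac{dy}y-\frac{2\Gamma(\omega)}{\Gamma(\kappa)L^{\omega}}\int_{x_1}^{x_2}x^{\kappa-1}e^{-x}dx .
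\end{equation}
The subtracted term is at most $Ce^{-x_1}$. The first integrand is nonnegative, so we may restrict it to $y\in[1/2,1]$.

The L\'evy measure of $Z$ is $\varrho(1-\varrho)\Gamma(2-\varrho)^{-1}x^{-1-\varrho}dx$. Up to time $y$, the jumps of size at most one have a total mean below $3/2$, so their sum is at most $3$ with probability at least $1/2$. The larger jumps are independent of these, and their expected number is at most one. With probability at least $\varrho(1-\varrho)/(2eL^2)$ there is exactly one of them and it lies in $(x_1,x_1+1]$. Therefore $\Prob(x_1<Z_y\le x_1+4)\ge c\delta L^{-2}$.

By (\ref{eq_cheb}), the first term in (\ref{eq_sub}) is thus at least $c\,\delta^{-1}L^{-2-\kappa_+}e^{-x_1}$. Since $L$ grows only logarithmically in $1/\delta$, for small $\delta$ we get
\begin{equation}\label{eq_pos}
\E_iW_i(\omega)\ge e^{-x_1}\ge e^{-2L}\qquad\text{for all }\omega\ge\kappa+\delta .
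\end{equation}

\step{Step 2: fluctuations}
The recursion for Chebyshev polynomials gives $\sum_k|q_k|\le e^{CL}$. Since $\kappa_-\le\omega k\le3\kappa_+L$, we also have $\Gamma(\omega k)L^{-\omega k}\le e^{CL}$. So the absolute values of the coefficients in (\ref{eq_W}) sum to at most $e^{C_1L}$, uniformly in $\omega$.

Let $\Delta_k$ be the average of $I_{ik}-\E_iI_{ik}$ over $0\le i\le n-r$, and put $t:=e^{-(C_1+2)L}$. If $\max_k|\Delta_k|<t$, then (\ref{eq_neg}) and (\ref{eq_pos}) imply $\kappa\le\hat\kappa_n\le\kappa+\delta$. Within each residue class of $i$ modulo $r$, the summands of $\Delta_k$ are martingale differences with a range of length one. For $n\ge2r$, each class has at least $n/(4r)$ terms. The Azuma--Hoeffding inequality yields
\[
\Prob\big(\max_k|\Delta_k|\ge t\big)\le2r^2\exp\big(-nt^2/(2r)\big).
\]
As $L\le CR^{\kappa_+/2}\log(1/\delta)$, this is the asserted bound. For $n<2r$ the asserted bound exceeds one. $\Box$

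\subsection{Proof of Theorem \ref{thm_gamma}(b)}\label{app_lower}
We take $c=1/15000$. If $R<720^2$, then $n\le1/\delta$. In this case a constant rate suffices, since the squared Hellinger distance between $F_1$ and $F_{1-\delta}$ is $O(\delta^2)$.

So let $R\ge720^2$, and choose the time unit such that $b=2$ and $a=2/R$. We work with Gamma variables of shape $\kappa\in[1/2,1]$ and \emph{scale} one, run with an intensity path with values in $[a,1]$. This is a process as in Definition \ref{def_model}, whose rate is the path divided by $\kappa$ and hence lies in $[a,b]$. From now on we put
\[
L:=\lfloor\sqrt R\log(1/\delta)/144\rfloor,\qquad J:=\lfloor e^{L/100}\rfloor .
\]
For small $\delta$ we have $e^{-L/4}\le\delta$ and $n\le J$. We cut $(0,JL]$ into $J$ blocks of length $L$.

\step{Step 1: an expansion around the Poisson process}
A path on a block is \emph{good} if it has values in $[a,1]$ and its integral lies in $[L/4,3L/4]$. The \emph{state} of a block is either a good path or a finite point configuration. In the second case we call the block \emph{frozen}. Frozen blocks serve to absorb approximation errors exactly.

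Let $s$ be a vector of states. Under the law $\Po_s$, good blocks carry independent Poisson processes with the given intensities, and frozen blocks show their configurations. The law $\Ga^t_s$ is defined in the same way, except that each maximal run of good blocks carries the rescaled Gamma process of shape $1-t$, started with age zero at the left end of the run. Thus $\Ga_s^0=\Po_s$.

Let $P$ be an interval of good blocks, and $\mathcal B$ a set of its inner boundaries. Let $\Ga^{t,\mathcal B}$ be the law of the Gamma process on $P$ that is restarted with age zero at the left end and at the points of $\mathcal B$. Define the signed measures
\[
D_P^t(s):=\sum_{\mathcal B}(-1)^{|\mathcal B|}\Ga^{t,\mathcal B}\quad\text{if }|P|\ge2,\qquad D_P^t(s):=\Ga^{t,\emptyset}-\Po_{s|_P}\quad\text{if }|P|=1,
\]
where $|P|$ is the number of blocks. Put $D_P^t(s):=0$ if $P$ contains a frozen block. Each $D_P^t(s)$ has total mass zero and depends only on $s|_P$. At every inner boundary of a run we write ``continue'' as ``restart'' plus the difference of the two. Multiplying out, and splitting off the Poisson law in isolated blocks, gives
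\begin{equation}\label{eq_expand}
\Ga_s^\delta=\sum_{\mathcal A}\ \bigotimes_{P\in\mathcal A}D_P^\delta(s)\otimes\bigotimes_{j\notin\bigcup\mathcal A}\Po_{s_j},
\end{equation}
where $\mathcal A$ runs through all families of pairwise disjoint intervals of blocks.

Lemma \ref{lem_local} represents $D_P^\delta(s)$ as a mixture $\int\Po_{s'}\,\mu_P(s;ds',dg)$ with a small signed kernel $\mu_P$, where $g\in\{0,\ldots,L\}$ is a cost. Define a \emph{piece} to be a triple $\pi=(P,g,\pm)$, with weight
\[
w(\pi):=100^{-|P|}e^{-g/10}.
\]
By the lemma, the positive and the negative part of $\mu_P(s;\cdot,\{g\})$ have mass at most $w(\pi)$. Divide the part with the sign of $\pi$ by $w(\pi)$, and put the missing mass on $s'=s$. This gives a Markov kernel $K_\pi$ that reads and changes only the blocks in $P$. Since $\mu_P$ has total mass zero, the added masses cancel in $\sum_{g,\pm}\pm w(\pi)K_\pi$. So (\ref{eq_expand}) becomes
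\begin{equation}\label{eq_pieces}
\Ga^\delta=\sum_{\mathcal T}\operatorname{sign}(\mathcal T)\,w(\mathcal T)\,K_{\mathcal T}\Po .
\end{equation}
Here $\mathcal T$ runs through all sets of pieces with pairwise disjoint intervals. Signs and weights are multiplied, kernels are composed, and $(K\Po)_s:=\int\Po_{s'}K(s,ds')$.

\step{Step 2: two priors with the same mixture}
A \emph{heap} is a finite word in the pieces, up to exchanging neighboring pieces with disjoint intervals. The weight $w(H)$ and the composition $K_H$ of the kernels, applied from left to right, are well defined. A piece in $H$ is \emph{maximal} if it can be moved to the end of the word. The factorizations $H'=H\mathcal T$, with $\mathcal T$ as above, correspond bijectively to the subsets of the maximal pieces of $H'$. By Lemma \ref{lem_heap}, $Z:=\sum_Hw(H)$ is finite. Hence (\ref{eq_pieces}) gives
\begin{equation}\label{eq_heap}
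\sum_H\frac{w(H)}Z\,K_H\Ga^\delta=\sum_H\frac{w(H)}Z\prod_{\pi\text{ maximal in }H}\big(1+\operatorname{sign}(\pi)\big)\,K_H\Po .
\end{equation}
We evaluate both sides at the constant path $1/2$. On the left, a heap is drawn with probability $w(H)/Z$ and is then used to produce a random state. The weights do not depend on the signs. So on the right the heap is drawn in the same way, and the signs of its maximal pieces are then set to $+$. Both sides are therefore mixtures with respect to probability measures.

Let $g_j(H)$ be the total cost of the pieces of $H$ that contain block $j$. It has the same law on both sides. By Lemma \ref{lem_heap},
\[
\Prob\big(\max_jg_j(H)>L/4\big)\le2Je^{-L/80}\longrightarrow0 .
\]
Outside this event, Lemma \ref{lem_local}(ii) shows by induction over the pieces that all blocks stay good, since they start with integral $L/2$. We condition both priors on the complement of this event, and continue the paths by a constant after time $JL$. This gives two priors on admissible rates. By (\ref{eq_heap}), the resulting mixtures of $\Phi(F_{1-\delta},\lambda)$ and of $\Phi(F_1,\lambda)$ on $(0,JL]$ have total variation distance $o(1)$.

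In the Poisson model, the expected number of events in $(0,JL]$ is at least $JL/4$. So with probability tending to one, this interval contains the first $n\le J$ life times. The two mixture laws of $(\xi_1,\ldots,\xi_n)$ thus have distance $o(1)$, and the assertion follows. $\Box$

\subsection{Technical Lemmas}\label{app_lemmas}
The first lemma is a version of the existence of P\'olya peaks \citep{drasin}.

\begin{lemma}\label{lem_polya}
Let $F$ have finite order, and put $\chi(y):=\max(y^{\beta_1/2},y^{2\beta_2})$. There are $\varepsilon_n\to0$ with $F(\varepsilon_ny)\le2\chi(y)F(\varepsilon_n)$ for all $y>0$.
\end{lemma}

\noindent\textit{Proof:} For small $t>0$, the function $x\mapsto F(x)/\chi(x/t)$ is bounded on $(0,\infty)$. Let $\varepsilon$ attain at least half of its supremum. Since $\chi(xy)\le\chi(x)\chi(y)$, we get $F(\varepsilon y)\le2\chi(y)F(\varepsilon)$. Moreover, $t^{\beta_2}\le F(t)\le2/\chi(\varepsilon/t)\le2(t/\varepsilon)^{2\beta_2}$. So $\varepsilon\to0$ as $t\to0$. $\Box$

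\medskip
The remaining lemmas use the notation of section \ref{app_lower}.

\begin{lemma}\label{lem_local}
For all sufficiently small $\delta$ and every interval $P$ of blocks, there is a signed kernel $\mu_P$ from states $s$ on $P$ to pairs of a state $s'$ on $P$ and a cost $g\in\{0,\ldots,L\}$, with the following properties.
\begin{itemize}
\item[(i)] $D_P^\delta(s)=\int\Po_{s'}\,\mu_P(s;ds',dg)$ and $\int e^{g/10}\,|\mu_P|(s;ds',dg)\le100^{-|P|}$.
\item[(ii)] For $|\mu_P|$-almost all $(s',g)$: if the blocks of $s$ are good with integrals in $[L/4+g,3L/4-g]$, then the blocks of $s'$ are good, and each integral has changed by at most $g$.
\end{itemize}
\end{lemma}

\noindent\textit{Proof:} If $s$ has a frozen block, take $\mu_P=0$. Otherwise let $\lambda$ denote the path on $P$, and let $r:=|P|$. Any signed measure on configurations can be regarded as a measure on frozen states. If we give it the cost $g=L$, then (ii) holds trivially for it. We dispose of all error terms in this way.

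\step{Step 1: long intervals}
Let $0\le t\le1/2$. On the rescaled time axis, the waiting time to the next event at age $u$ has a density proportional to $((u+x)/(u+1))^{-t}e^{-x}$. The first factor lies between $1$ and $x^{-t}$. Uniformly in $u$, this density is therefore within $Ct$ of $e^{-x}$ in $L^1$, and a good block is empty with probability at most $Ce^{-L/4}$.

Let $N_j(u)$ be the joint law of the configuration in block $j$ and the age at its end, given the age $u$ at its start. If the block is not empty, both are determined by the first waiting time and the subsequent life times. So $N_j(u)-N_j(0)$ has norm at most $Ct$ on nonempty configurations, and norm at most $Ct+Ce^{-L/4}$ in total. For $r\ge2$, the measure $D_P^t$ arises by composing $N_1(0)$ with the kernels $N_j(\cdot)-N_j(0)$, $2\le j\le r$. If $\Omega$ denotes the set of configurations without an empty block, it follows that
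\begin{equation}\label{eq_product}
\|D_P^\delta\|\le(C\delta)^{r-1},\qquad\|1_\Omega D_P^t\|\le(Ct)^{r-1}.
\end{equation}
For $r>\sqrt R$ we have $e^{L/10}\le\delta^{-r/10}$. By (\ref{eq_product}), we can then treat all of $D_P^\delta$ as an error term.

From now on let $r\le\sqrt R$. Constants in $O(\cdot)$ may depend on $R$.

\step{Step 2: interpolation in the shape}
On configurations with $N$ points, the density of $\Ga^{t,\mathcal B}$ is a product of values of $\lambda$ and of at most $N+r$ factors, each of which is a value or a tail integral of $x^{-t}e^{-x}/\Gamma(1-t)$. It is analytic in $t$. For complex $|t|\le1/3$, its modulus is at most $C^{N+r}$ times the density at $\operatorname{Re}t$. Chernoff's bound gives $\E\,C^N\le e^{O(L)}$ for these shapes. By Cauchy's estimates, the Taylor polynomial of degree $L$ of $t\mapsto1_\Omega D_P^t$ thus has an error of norm at most $e^{O(L)}(3L^{-2})^L\le e^{-L}$ on $[0,L^{-2}]$.

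By (\ref{eq_product}), and since $D_P^0=0$, this polynomial has a zero of order at least $r':=\max(r-1,1)\ge r/2$ at $t=0$. For real polynomials $f$ of degree at most $L$ with such a zero, Markov's inequality $\sup|f'|\le2L^4\sup|f|$ on $[0,L^{-2}]$ gives
\[
|f(\delta)|\le(2L^4\delta)^{r'}\sup_{[0,L^{-2}]}|f| .
\]
By the Hahn--Banach theorem, there is a signed measure $\varpi_1$ on $[0,L^{-2}]$ with $\|\varpi_1\|\le(2L^4\delta)^{r/2}$ and $f(\delta)=\int f\,d\varpi_1$ for all these $f$. Outside $\Omega$, each $D_P^t$ has norm $O(e^{-L/4})$. Hence
\begin{equation}\label{eq_interp}
D_P^\delta=\int D_P^t\,\varpi_1(dt)+O(e^{-L/4}).
\end{equation}

\step{Step 3: the Gamma process as a mixture of Poisson processes}
Let $0<t\le L^{-2}$. A Gamma variable of shape $1-t$ is a product $BV$, where $V$ is standard exponential and $B$ is independent with density $\pi^{-1}\sin(\pi t)\,x^{-t}(1-x)^{t-1}$ on $(0,1)$. We replace $B$ by $B':=\max(B,e^{-L})$. As $\Prob(B<e^{-L})\le e^{-L/2}$, this changes each $\Ga^{t,\mathcal B}$ by $O(Le^{-L/2})$. The density $f$ of $B'V$ is completely monotone, and
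\[
1\le f(0)=\E[1/B']\le1+t\int_0^1\frac{x^{-t}\,dx}{\max(x,e^{-L})}=1+O(1/L).
\]
Its Laplace transform $\mathcal L_f$ is a Stieltjes function, and the reciprocal of a nonzero Stieltjes function is a Bernstein function \citep[Theorem 7.3]{schilling}. So $1/\mathcal L_f-1$ is the Laplace exponent of a subordinator, whose drift is $1/f(0)$. Evaluated at the points of a unit Poisson process, this subordinator gives the renewal process with density $f$. As in \citet{kingman}, that renewal process is therefore a Cox process directed by the inverse subordinator, which is Lipschitz with constant $f(0)$.

After rescaling time, the modified $\Ga^{t,\mathcal B}$ is thus a mixture of Poisson laws $\Po_\rho$ with random intensities $0\le\rho\le f(0)\lambda$. Consider a stretch between two restarts. Since $B'V\le V$, the probability $\E\exp(-\int\rho)$ that it is empty is at most $\exp(-\int\lambda)$. Also $\int|\lambda-\rho|\le\int(\lambda-\rho)+O(1)$. The stretches are independent, so
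\[
g:=\Big\lceil\int_P|\lambda-\rho|\Big\rceil\qquad\text{satisfies}\qquad\E e^g=O(1).
\]
We discard the event $g>L/8$, which causes an error $O(e^{-L/8})$. For $t=0$, and for the Poisson term in $D_P^t$, we simply take $\rho=\lambda$.

\step{Step 4: extrapolation from admissible intensities}
On each block we now have $0\le\rho\le1+a$, and the block average $\bar\rho$ lies in $[1/8,7/8]$. For $\ell\in[8a,1]$, the path $\rho_\ell:=(1-\ell)\rho+\ell\bar\rho$ has values in $[a,1]$ and the same integral as $\rho$. On configurations with at most $3L$ points, the density of $\Po_{\rho_\ell}$ is therefore a polynomial in $\ell$ of degree at most $3L$. The other configurations have probability at most $e^{-L}$ for all $\ell\in[0,1]$.

By the extremal property of Chebyshev polynomials, evaluation at $0$ has norm
\[
T_{3L}\Big(\frac{1+8a}{1-8a}\Big)\le\Big(\frac{1+\sqrt{8a}}{1-\sqrt{8a}}\Big)^{3L}\le e^{36L/\sqrt R}\le\delta^{-1/4}
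\]
on these polynomials, equipped with the supremum norm on $[8a,1]$. So there is a signed measure $\varpi_2$ on $[8a,1]$, not depending on $\rho$, with
\[
\|\varpi_2\|\le\delta^{-1/4},\qquad\Po_\rho=\int\Po_{\rho_\ell}\,\varpi_2(d\ell)+O(e^{-L/2}).
\]
We apply this in each of the $r$ blocks. If the integral of a resulting path leaves $[L/4,3L/4]$, we freeze that block at a Poisson sample with this intensity, which does not change the mixture.

Inserting Steps 3 and 4 into (\ref{eq_interp}) represents $D_P^\delta$ by a signed kernel that satisfies (ii) and whose integral of $e^g$ in absolute value is $O((2L^4\delta)^{r/2}\delta^{-r/4})=o(1)$, plus an error of norm $O(e^{-L/8})$. With cost $L$, the error contributes $O(e^{L/10-L/8})=o(1)$ to (i). As $r$ is bounded, (i) holds for small $\delta$. All constructions are measurable in $s$. $\Box$

\begin{lemma}\label{lem_heap}
We have $Z<\infty$. If $H$ is drawn with probability $w(H)/Z$, then $\E e^{g_j(H)/20}\le2$ for every block $j$.
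\end{lemma}

\noindent\textit{Proof:} We use the inductive argument of \citet{dobrushin}. Let $w'$ be any weights with $0\le w'(\pi)\le w(\pi)e^{g/20}$. For every block $i$,
\[
\sum_{\pi:\,i\in P}2^{|P|}w'(\pi)\le\frac2{1-e^{-1/20}}\sum_{r\ge1}r\,50^{-r}<1 .
\]
For a set $A$ of blocks, let $\Xi_A:=\sum_{\mathcal T}(-1)^{|\mathcal T|}w'(\mathcal T)$, where $\mathcal T$ runs through the sets of pairwise disjoint pieces inside $A$. For $i\in A$,
\[
\Xi_A=\Xi_{A\setminus\{i\}}-\sum_{\pi:\,i\in P\subset A}w'(\pi)\,\Xi_{A\setminus P}.
\]
Induction over $|A|$ now gives
\begin{equation}\label{eq_xi}
0<\tfrac12\Xi_{A\setminus\{i\}}\le\Xi_A\le\Xi_{A\setminus\{i\}},
\end{equation}
because the induction hypothesis implies $\Xi_{A\setminus P}\le2^{|P|-1}\Xi_{A\setminus\{i\}}$.

Let $\Xi(w')$ be the value for the set of all blocks. The inversion formula of \citet{cartier} states that $\sum_Hw'(H)=1/\Xi(w')$ as formal power series. By (\ref{eq_xi}), $\Xi(zw')>0$ for $0\le z\le1$. By Pringsheim's theorem the series therefore converges, and the identity holds numerically. In particular, $Z<\infty$.

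Finally, let $w'(\pi):=w(\pi)e^{g/20}$ for pieces containing block $j$, and $w'(\pi):=w(\pi)$ otherwise. Then $\E e^{g_j(H)/20}=\Xi(w)/\Xi(w')$. The two weights agree once block $j$ is removed, so (\ref{eq_xi}) bounds this ratio by $2$. $\Box$

\end{document}
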